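\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example 1.1 (Continued)}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tz}{\tilde z}
\newcommand{\ro}{\ensuremath{\mathsf{RO2SLS}}}
\newcommand{\oj}{\ensuremath{\mathsf{OJIVE}}}

\title{Many Weak Instruments under Feedback:\\
Online Two-Stage Regression and a Sharp Consistency Threshold}
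\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent data and $K$ instruments, the coefficient of an Instrumental Variable (IV) regression can be estimated consistently exactly when the concentration parameter $\mu^2$ outgrows $\sqrt K$. In time series, past errors feed back into the instruments, and the jackknife argument behind this threshold fails. We determine when the threshold survives unrestricted feedback. Starting from online two-stage least squares, we build an estimator with the optimal error $O(1/\mu+\sqrt K/\mu^2)$. It requires the instruments to have comparable Gram matrices on $O(\log K)$ consecutive blocks, and needs no stationarity or mixing. Under stronger conditions, a symmetrised version has the same limit law as the cross-sectional jackknife. Conversely, we construct models with relevant instruments whose data cannot be told apart from pure noise. For $T$ observations and $K\sim cT/\log T$, the bounds meet: the threshold is $\sqrt K$ if $c<2$, and $T^{1-1/c+o(1)}$ if $c>2$. When $K$ is proportional to $T$, even $\mu^2$ of order $T$ can be insufficient.
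\end{abstract}

\section{Introduction}
\begin{example}[Estimating a Phillips curve]
An economist wants the slope $\beta$ in $\mathrm{Inflation}_t=\beta\times\mathrm{OutputGap}_t+\eta_t$. The gap responds to the same shocks as inflation, so she instruments it with $K$ lagged macroeconomic indicators. Each of them predicts the gap only slightly. She hopes that together they predict it well enough.
\end{example}

For independent observations, ``well enough'' has an exact meaning. Let $\mu^2$ be the variation of the regressor explained by the instruments, in units of the first-stage noise. Two-Stage Least Squares (2SLS) needs $\mu^2/K\to\infty$. The Jackknife IV Estimator (JIVE) \cite{aik} needs only $\mu^2/\sqrt K\to\infty$, even if $K$ is proportional to the sample size \cite{cs,cshnw}, and no method needs less \cite{ms22}. This theory conditions on the whole sequence of instruments.

\begin{excont}
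The shock $\eta_t$ cannot be predicted from the indicators available at time $t$. However, it moves next quarter's prices and interest rates, which are next quarter's instruments. Conditioning on all the instruments therefore reveals the shocks. The jackknife weights depend on $\eta_t$, and the reason for their unbiasedness is lost.
\end{excont}

Such instruments are called \textit{predetermined}, or weakly exogenous. Mikusheva \cite{m21} raises the problem of carrying the theory of many weak instruments over to this setting. \textit{We study its basic question: how strong must predetermined instruments be for $\beta$ to be estimable?}

\textbf{Online two-stage regression.} Our starting point is the analysis of online 2SLS by Della Vecchia and Basu \cite{db} (see also \cite{venk}). They predict each covariate with a first stage fitted on past data, and control the second-stage error by a self-normalised martingale in the instruments. The martingale argument requires only that the instrument be known before the error is drawn, so it tolerates any feedback. Their guarantees concern strong instruments, and their confidence radius is of order $\sqrt{K\log T}$. Applying the same argument to one scalar predicted covariate removes $K$ from the radius. What remains is to keep that scalar instrument \textit{relevant}.

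\begin{excont}
The economist fits the first stage on the early years and uses it on the later years. Her instrument is now valid. But her fit is mostly noise, and the later indicators have reacted to that very noise. An arbitrarily small reaction can cancel the signal when $K$ is large (Remark~\ref{rem:split}).
\end{excont}

This leads to two questions:

1. \textit{Can the threshold $\sqrt K$ and the accuracy of JIVE be attained without modelling the feedback?}

2. \textit{If so, for how many instruments?}

\noindent\textbf{Our contributions.}

1. \textit{Attaining the cross-sectional rate:} We propose \ro{}, which keeps track of the part of the first-stage signal that the instruments have failed to deliver, and recovers it in later epochs. If the sample consists of $J$ blocks with comparable Gram matrices, its error is $O(1/\mu+\sqrt K/\mu^2)$ once $\mu^2\gtrsim\sqrt K+Ke^{-\Omega(J)}$ (Theorem~\ref{thm:rate}).

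2. \textit{Attaining the cross-sectional limit laws:} Under conditional homoskedasticity and nearly equal Gram matrices, the symmetrised estimator \oj{} has the limit distribution of JIVE. Its Anderson--Rubin test has the size and power of the jackknife test of \cite{ms22} (Theorem~\ref{thm:clt}).

3. \textit{A matching impossibility result:} For every $|\beta|\le1$, i.i.d.\ Gaussian noise is close in total variation to a mixture of valid IV models with coefficient $\beta$ and $\mu^2$ roughly $Te^{-T/K}$ (Theorem~\ref{thm:noise}). Together with the upper bound, this places the breakdown of the $\sqrt K$ threshold at $K\sim2T/\log T$, including the constant (Theorem~\ref{thm:sharp}).

\textbf{Related work: Many instruments with independent data.} Bekker \cite{bekker} introduced asymptotics with $K$ proportional to $T$. The threshold and limit laws that serve as our benchmark come from \cite{cs,cshnw,ms22} and are surveyed in \cite{ms24}. \textit{These results exclude feedback.}

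\textbf{Related work: Many instruments or regressors in time series.} Mikusheva \cite{m21} obtains identification-robust inference by sample splitting, a device from \cite{ak}. The preprint \cite{boot} develops bootstrap tests with many weak instruments and proves their validity and consistency. Mikusheva and S{\o}lvsten \cite{msol} show that feedback can make least squares with many regressors inconsistent, and correct for linear feedback of finite duration. \textit{We know of no earlier estimator shown to reach the $\sqrt K$ threshold under unrestricted feedback, and of no earlier lower bound showing that feedback raises it.}

\textbf{Related work: Regression on adaptively collected data.} Predictable weights that approximately invert a design are due to Deshpande et al.\ \cite{dmst}, who use them to debias least squares. Our recursion for the weights has the form of the golfing scheme \cite{gross}, and the sharp constant uses Kaczmarz projections \cite{sv}. Designs that react to the current estimate underlie the lower bounds of \cite{lat,lin}. The hidden Gaussian observations in our construction are in the spirit of stochastic localisation \cite{eldan}. \textit{The regression results concern linear functionals of the coefficients. With many weak instruments, the signal is quadratic in a first stage that cannot be estimated.}

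\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\|u\|_A^2=u^\top Au$, and $\preceq$ is the semidefinite order. $Z$ is the $T\times K$ matrix of instruments. The arrow $\Rightarrow$ denotes convergence in distribution.

\section{Background: Predetermined instruments and their strength}
We observe $(z_t,x_t,y_t)\in\R^K\times\R\times\R$ for $t=1,\dots,T$, where
\begin{equation}\label{eq:model}
x_t=\pi^\top z_t+v_t\quad\text{(first stage)},\qquad y_t=\beta x_t+\eta_t\quad\text{(second stage)}.
\end{equation}
The parameters $\pi$ and $\beta$ are unknown and unrestricted.

\begin{assumption}[Predetermined instruments]\label{ass}
For some filtration $(\F_t)$, $z_t$ is $\F_{t-1}$-measurable and $(v_t,\eta_t)$ is $\F_t$-measurable. For all $s\in\R$,
\[
\E[e^{sv_t}\mid\F_{t-1}]\le e^{s^2/2},\qquad \E[e^{s\eta_t}\mid\F_{t-1}]\le e^{s^2\sigma^2/2}.
\]
\end{assumption}
The two errors may be dependent, and $z_t$ may depend on the past in any way. Our condition on the design involves only the realised instruments.

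\begin{definition}[Comparable blocks]
Let $T=Jb$, and split time into consecutive blocks $B_1,\dots,B_J$ of length $b$. For a deterministic, unknown $\Sigma\succ0$ and $\kappa\ge1$, let $\D=\D(b,\kappa)$ be the event
\[
\Sigma\preceq\frac1b\sum_{t\in B_i}z_tz_t^\top\preceq\kappa\Sigma\qquad\text{for all }i\le J.
\]
The \textit{concentration parameter} is $\mu^2\triangleq T\pi^\top\Sigma\pi$.
\end{definition}
On $\D$, we have $\mu^2\le\|Z\pi\|^2\le\kappa\mu^2$. Stationary Gaussian instruments with uniformly summable autocorrelations satisfy $\D(b,3)$ with high probability for $b$ of order $K+\log T$ (Lemma~\ref{lem:stat}).

\begin{remark}[Sample splitting can lose the signal]\label{rem:split}
Normalise the Gram matrix of the first half to $I$. Let $a$ and $u$ be the unit vectors along the fitted and the true first stage, and let $\phi=a^\top u$. If $A$ is the Gram matrix of the second half, the split-sample signal is proportional to $a^\top Au$. This is exactly zero for
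\[
A=I-\frac{\phi}{1+\phi^2}(au^\top+ua^\top),
\]
a choice that feedback permits. Here $\|A-I\|\le2|\phi|$, and $\phi$ is typically of order $\mu/\sqrt K$ when $1\ll\mu^2\ll K$.
\end{remark}

\section{\ro: Rebalanced online two-stage least squares}
We group the blocks into consecutive epochs $I_0,\dots,I_L$, containing $k_0,\dots,k_L$ blocks. The pilot epoch $I_0$ has length $m=k_0b$. It provides
\[
G=\sum_{t\le m}z_tz_t^\top,\qquad \tz_t=G^{-1/2}z_t,\qquad \hat\theta=\sum_{t\le m}\tz_tx_t,\qquad a=\hat\theta/\|\hat\theta\|.
\]
Thus $\hat\theta$ is the least squares estimate of $\theta\triangleq G^{1/2}\pi$, and $\pi^\top z_t=\theta^\top\tz_t$.

A scalar instrument $h_t$ has signal $\theta^\top\sum_th_t\tz_t$. We steer $\sum_th_t\tz_t$ towards $a$, so that the signal approaches $\theta^\top a$ whatever the later instruments do. In epoch $I_1$, $h_t$ is proportional to the usual predicted covariate. Each later epoch aims at what is still missing.

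\begin{algorithm}[h]
\caption{\ro}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} block length $b$, bound $\kappa$, schedule $k_0,\dots,k_L$
\State Compute $G$ and $a$ on $I_0$, and set $R_0=I$
\For{$j=1,\dots,L$}
\State For $t\in I_j$, observe $z_t$ and set $w_t=\frac{k_0}{\kappa k_j}R_{j-1}\tz_t$ and $h_t=a^\top w_t$
\State Set $R_j=R_{j-1}-\sum_{t\in I_j}w_t\tz_t^\top$
\EndFor
\State \textbf{Return} $\hat\beta=\sum_th_ty_t\big/\sum_th_tx_t$
\end{algorithmic}
\end{algorithm}

We set $w_t=0$ and $h_t=0$ outside $I_1\cup\dots\cup I_L$, and everywhere if $G$ is singular. A quotient with zero denominator is read as zero. Both $w_t$ and $h_t$ are $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:tele}
\sum_tw_t\tz_t^\top=I-R_L.
\end{equation}
The default schedule is $k_0=\lfloor J/2\rfloor$, $L=\lfloor J/4\rfloor$ and $k_j=\lceil k_0/(4j^2)\rceil$. It fits in the sample because $\sum_{j\ge1}k_j\le k_0/2+L\le k_0$.

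\textbf{Computational complexity.} The algorithm makes one pass, with $O(K^2)$ memory and $O(K^2)$ operations per round, plus one matrix square root.

\subsection{Theoretical analysis}
\textbf{Confidence set.} Write $H_t=\sum_{s\le t}h_s^2$ and $\mathfrak b_t(\delta)=\sqrt{(1+H_t)\log((1+H_t)/\delta^2)}$.

\begin{lemma}[Identification-robust confidence set]\label{lem:conf}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, for all $t$,
\[
\beta\in\mathcal C_t(\delta)\triangleq\Big\{\beta':\Big|\sum_{s\le t}h_s(y_s-\beta'x_s)\Big|\le\sigma\mathfrak b_t(\delta)\Big\}.
\]
\end{lemma}
This is the ellipsoid of \cite{db} for the single instrument $h_t$. Its coverage uses neither the first-stage equation nor $\D$.

\textbf{Error bound.} Our first main result says that this set is short.

\begin{theorem}[Estimation error of \ro]\label{thm:rate}
There is a constant $C$, depending only on $\kappa$, with the following property. Let Assumption~\ref{ass} hold, $\delta\in(0,1)$ and $\ell=\log(4/\delta)$. Suppose that $J\ge C$ and
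\[
\mu^2\ge C\Big(\underbrace{\sqrt{K\ell}+\ell}_{\text{Many instruments}}+\underbrace{Ke^{-J/(2\kappa^2)}}_{\text{Feedback}}\Big).
\]
Then, with probability at least $1-\delta-\Pp(\D^c)$, \ro{} with the default schedule satisfies
\[
|\hat\beta-\beta|\le C\sigma\sqrt\ell\,\Big(\underbrace{1/\mu}_{\text{Known first stage}}+\underbrace{\sqrt K/\mu^2}_{\text{Learning the first stage}}\Big),
\]
and the same quantity bounds the half-length of $\mathcal C_T(\delta/4)$.
\end{theorem}
Both results are proved in Appendix~\ref{app:rate}.

\noindent\textbf{Discussion.}
1. \textit{Threshold.} If $J\ge\kappa^2\log K$, the feedback term is at most $\sqrt K$, and $\mu^2/\sqrt K\to\infty$ gives consistency. For the stationary instruments of Lemma~\ref{lem:stat} with bounded $M$, this covers $K$ up to a constant multiple of $T/\log T$.

2. \textit{Tightness.} The rate $1/\mu+\sqrt K/\mu^2$ cannot be improved even without feedback (Lemma~\ref{lem:kl}). Section~\ref{sec:lower} shows that the feedback term is needed as well.

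\section{A jackknife under feedback: \oj}
\ro{} spends half of the sample on its first stage. To avoid this loss, we use the vectors $w_t$, which depend only on the instruments. For two sequences $\xi,\xi'$, define
\[
U(\xi,\xi')\triangleq J\sum_{s\ne t}w_s^\top w_t\,\xi_s\xi'_t.
\]
The terms with $s<t$ in $U(x,y)$ instrument round $t$ by an online first stage. The terms with $s>t$ involve future instruments, and identity \eqref{eq:tele} is what keeps them centred up to a negligible error. We define
\[
\hat\beta_{\oj}=\frac{U(x,y)}{U(x,x)},\qquad
\mathrm{AR}(\beta_0)=\frac{U(y-\beta_0x,\,y-\beta_0x)}{\sqrt{2K}\;T^{-1}\sum_t(y_t-\beta_0x_t)^2}.
\]

\textbf{Algorithm design.} For $\kappa=1+\eps$ with $\eps>0$, we take $k_0=1$, $L=\lceil\log K\rceil$ and $k_j=\lceil\eps J/j^2\rceil$ for $2\le j\le L$. Epoch $I_1$ receives all remaining blocks.

\begin{theorem}[Limit laws of \oj]\label{thm:clt}
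Let Assumption~\ref{ass} hold with fixed $\beta$ and $\sigma$. Suppose that, given $\F_{t-1}$, $(v_t,\eta_t)$ has a fixed nonsingular covariance matrix with entries $\sigma_v^2,\sigma_{v\eta},\sigma_\eta^2$. Let $K\to\infty$, $\eps\to0$, $J/\log^2T\to\infty$ and $\Pp(\D(b,1+\eps))\to1$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu^2/\sqrt K\to\infty$, then
\[
\frac{\mu^2(\hat\beta_{\oj}-\beta)}{\sqrt{\sigma_\eta^2\mu^2+K(\sigma_\eta^2\sigma_v^2+\sigma_{v\eta}^2)}}\Rightarrow\N(0,1).
\]
\item For any sequence of first stages, $\mathrm{AR}(\beta)\Rightarrow\N(0,1)$. If $\mu^2/\sqrt K\to\lambda<\infty$ and $\Delta=\beta-\beta_0$ is fixed, then $\mathrm{AR}(\beta_0)\Rightarrow\N\big(\lambda\Delta^2/(\sqrt2\,\varsigma^2),1\big)$, where $\varsigma^2=\operatorname{Var}(\eta_t+\Delta v_t)$.
\end{enumerate}
\end{theorem}
These are the limits of JIVE and of the jackknife Anderson--Rubin statistic for independent homoskedastic data with vanishing leverages \cite{cshnw,ms22}. For the instruments of Lemma~\ref{lem:stat} with bounded $M$, the design conditions can be met whenever $K\log^2T=o(T)$. The proof is in Appendix~\ref{app:clt}.

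\section{Lower bounds: When feedback hides the first stage}\label{sec:lower}
\begin{excont}
The economist now uses one indicator for every ten observations. Her instruments pass every diagnostic that i.i.d.\ Gaussian vectors would pass, and they explain a small fixed share of the output gap. With independent data, JIVE would be $\sqrt T$-consistent. With feedback, she may be unable to learn even the sign of $\beta$ reliably.
\end{excont}

Let $Q$ be the \textit{pure noise} law, under which all coordinates of $(z_t,x_t,y_t)_{t\le T}$ are independent $\N(0,1)$.

\begin{theorem}[Relevant instruments can imitate pure noise]\label{thm:noise}
Let $3\le K\le T$, $\eps\in(0,1)$ and $\alpha\in(0,1/32]$. Put
\[
K_\eps=(1-\eps)^2(K-1),\qquad \tau=\alpha K^{-1}e^{-T/K_\eps}.
\]
For $|\beta|\le1$ and $\pi\in\R^K$, there are laws $P_{\beta,\pi}$ satisfying \eqref{eq:model} and Assumption~\ref{ass} with $\sigma^2=2$ such that the following holds. Let $\bar P_\beta$ be the law of the observations when $\pi\sim\N(0,\tau I)$. Under $\bar P_\beta$, the instruments are exactly i.i.d.\ $\N(0,I)$, and
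\[
\mathrm{TV}(\bar P_\beta,Q)\le32\alpha+Te^{-\eps^2(K-1)/4}+e^{-T/2}.
\]
\end{theorem}
Under this prior, $T\|\pi\|^2$ concentrates around $\alpha Te^{-T/K_\eps}$ as $K$ grows. In the construction, each instrument is orthogonal to a posterior mean of $\pi$, so that $x_t$ cannot be predicted. This constraint alone would be visible in the design. We conceal it by first moving the posterior mean with a hidden observation of $\pi$, just far enough for the instrument to remain Gaussian. Each move multiplies the squared norm of that mean by about $1+1/K$, which explains the factor $e^{-T/K}$. Appendix~\ref{app:noise} gives the details.

To state a threshold that does not depend on our choice of $\D$, we let the statistician impose any condition that an ideal design would satisfy.

\begin{definition}[Sufficient strength]
A \textit{regularity condition} is a sequence of Borel sets $\cE_T\subset\R^{T\times K}$ that contain a standard Gaussian matrix with probability tending to one. A positive sequence $r_T$ is \textit{sufficient} if there are a regularity condition and estimators $\hat\beta_T$ such that $\hat\beta_T-\beta_T\to0$ in probability along every sequence of models satisfying Assumption~\ref{ass} with $\sigma^2=2$, $\Pp(Z\in\cE_T)\to1$ and $T\|\pi_T\|^2\ge r_T$.
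\end{definition}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $K\log T/T\to c\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $c<2$, then $r_T$ is sufficient if and only if $r_T/\sqrt K\to\infty$.
\item If $c\ge2$, then $r_T=T^\gamma$ is sufficient for $\gamma>1-1/c$ and is not sufficient for $\gamma<1-1/c$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:sharp}. Its reduction from Theorem~\ref{thm:noise} (Step 3), with $\alpha=1/128$, has two further consequences.

1. \textit{Proportionally many instruments.} If $K/T$ has a limit in $(0,1)$, then $r_T=c'T$ is not sufficient for some $c'>0$. Without feedback, any $r_T\gg\sqrt T$ would do.

2. \textit{The feedback term.} For $b=16K$ and $K/\log T\to\infty$, the event $\D(b,9)$ with $\Sigma=I/4$ is a regularity condition (Lemma~\ref{lem:gauss}), and $r_T=Ke^{-17J}$ is not sufficient. So the feedback term of Theorem~\ref{thm:rate} is necessary up to the constant in its exponent.

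\section{Conclusion and future works}
Under unrestricted feedback, the $\sqrt K$ threshold for many weak instruments holds until $K$ reaches $2T/\log T$ and fails beyond it. Our results concern one endogenous regressor, and the error bounds use a correctly specified linear first stage. The limit laws also assume conditional homoskedasticity and a slightly smaller $K$. The hard instances use nonstationary, nonlinear feedback and a first-stage variance that varies in $[7/8,1]$. Whether stationary linear feedback can raise the threshold remains open, as does a heteroskedastic version of Theorem~\ref{thm:clt}.

\appendix
\section{Useful results}
\begin{lemma}[Self-normalised bound, {\cite[Theorem 1]{aps}}]\label{lem:sn}
Let $\phi_t$ be $\F_{t-1}$-measurable vectors, and let $\xi_t$ be $\F_t$-measurable and conditionally $\varsigma$-sub-Gaussian with mean zero. Fix $V\succ0$ and put $V_t=V+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, for all $t$,
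\[
\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|^2_{V_t^{-1}}\le\varsigma^2\log\frac{\det V_t}{\delta^2\det V}.
\]
\end{lemma}

\begin{lemma}[Martingale central limit theorem, {\cite[Corollary 3.1 and subsequent remarks]{hh}}]\label{lem:mclt}
Consider a square-integrable martingale difference array. Suppose that in each row the conditional variances sum to $1+o_P(1)$ and the conditional fourth moments sum to $o_P(1)$. Then the row sums converge in distribution to $\N(0,1)$.
\end{lemma}

\begin{lemma}[Gaussian tails, \cite{wain,lm}]\label{lem:gauss}
For an $n\times K$ standard Gaussian matrix with $n\ge K$, each of the events $\sigma_{\max}>\sqrt n+\sqrt K+s$ and $\sigma_{\min}<\sqrt n-\sqrt K-s$ has probability at most $e^{-s^2/2}$. Also, $\Pp(\chi_n^2<(1-\eps)n)\le e^{-\eps^2n/4}$.
\end{lemma}

We use two standard facts about nets of the unit sphere of $\R^K$ \cite[Chapter 4]{ver}. There is a net of size at most $5^K$ with $\|A\|\le2\max_u\|Au\|$ for all $A$. There is a net of size at most $9^K$ with $\|A\|\le2\max_u|u^\top Au|$ for all symmetric $A$.

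\begin{lemma}[Stationary Gaussian instruments]\label{lem:stat}
Let $(z_t)$ be a centred stationary Gaussian process with covariance $\Gamma\succ0$. Suppose that $\sum_{k\in\mathbb Z}|\operatorname{Corr}(u^\top z_0,u^\top z_k)|\le M$ for all $u\ne0$. For $\eps\in(0,1)$, all $J$ block averages of $z_tz_t^\top$ lie between $(1-\eps)\Gamma$ and $(1+\eps)\Gamma$ with probability at least $1-2J9^Ke^{-c_0\eps^2b/M}$, where $c_0>0$ is absolute.
\end{lemma}
\begin{proof}
By a linear change of coordinates, assume $\Gamma=I$. For a unit vector $u$, the covariance matrix of $(u^\top z_t)_{t\in B_i}$ has trace $b$ and norm at most $M$. So $\sum_{t\in B_i}(u^\top z_t)^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,M]$ that sum to $b$. By Bernstein's inequality, it deviates from $b$ by more than $\eps b/2$ with probability at most $2e^{-c_0\eps^2b/M}$. Take a union bound over the blocks and the second net.
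\end{proof}

\begin{lemma}[Products of random projections]\label{lem:proj}
Let $z_1,\dots,z_n$ be i.i.d.\ $\N(0,I_K)$ with $K\ge2$, and let $\Phi$ be the product of the matrices $I-z_tz_t^\top/\|z_t\|^2$, with later factors on the left. For any integer $p\ge1$, with probability at least $1-e^{-K}$,
\[
\|\Phi\|^2\le4\exp\Big(\frac{3K}p-\frac n{K+p}\Big).
\]
\end{lemma}
\begin{proof}
Fix a unit vector $u$. By rotation invariance, $\|\Phi u\|^2$ is a product of $n$ independent $\mathrm{Beta}(\frac{K-1}2,\frac12)$ variables. Each has $p$-th moment
\[
\prod_{i=0}^{p-1}\Big(1-\frac1{K+2i}\Big)\le\exp\Big(-\sum_{i=0}^{p-1}\frac1{K+2i}\Big)\le e^{-p/(K+p)},
\]
where the last step uses convexity. Markov's inequality gives $\Pp(\|\Phi u\|^2>e^{3K/p-n/(K+p)})\le e^{-3K}$. Take a union bound over the first net.
\end{proof}

\section{Analysis of \ro}\label{app:rate}
Lemma~\ref{lem:conf} is Lemma~\ref{lem:sn} with $\phi_t=h_t$, $\xi_t=\eta_t$ and $V=1$.

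\subsection{Contraction of the residual}
\begin{lemma}\label{lem:contr}
Let $q=1-\kappa^{-2}$. On $\D$, for any schedule, $\|R_j\|\le q^j$. Every block $B\subset I_j$ with $j\ge1$ satisfies
\[
\sum_{t\in B}w_tw_t^\top\preceq k_0k_j^{-2}q^{2(j-1)}I.
\]
For $j=1$, the same sum is at least $\kappa^{-3}k_0k_1^{-2}I$.
\end{lemma}
\begin{proof}
On $\D$ we have $m\Sigma\preceq G\preceq\kappa m\Sigma$. Hence every block satisfies
\begin{equation}\label{eq:block}
\frac1{\kappa k_0}I\preceq\sum_{t\in B}\tz_t\tz_t^\top\preceq\frac\kappa{k_0}I.
\end{equation}
So $A_j=\frac{k_0}{\kappa k_j}\sum_{t\in I_j}\tz_t\tz_t^\top$ lies between $\kappa^{-2}I$ and $I$. Since $R_j=R_{j-1}(I-A_j)$, the first claim follows. The others follow by substituting the definition of $w_t$ and using \eqref{eq:block}.
\end{proof}

\subsection{Relevance of a rebalanced instrument}
The next lemma covers any predictable instrument, since we use it again in Appendix~\ref{app:sharp}.

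\begin{lemma}\label{lem:master}
Let Assumption~\ref{ass} hold, and let $h_t$ be $\F_{t-1}$-measurable and zero for $t\le m$. Fix $\bar H>0$ and $0\le\varrho\le1/32$. Let $\cE$ be an event on which
\[
m\Sigma\preceq G\preceq\kappa m\Sigma,\qquad\sum_th_t^2\le\bar H,\qquad\Big\|a-\sum_th_t\tz_t\Big\|\le\varrho.
\]
Put $\nu^2=m\pi^\top\Sigma\pi$ and $\ell=\log(4/\delta)$. There is $C=C(\kappa,\bar H)$ such that, if $\nu^2\ge C(\sqrt{K\ell}+\ell+K\varrho^2)$, then with probability at least $1-\delta-\Pp(\cE^c)$,
\[
\Big|\frac{\sum_th_ty_t}{\sum_th_tx_t}-\beta\Big|\le\frac{\sigma\mathfrak b_T(\delta/4)}{\sum_th_tx_t}\le C\sigma\sqrt\ell\Big(\frac1\nu+\frac{\sqrt K}{\nu^2}\Big).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Four martingales.} Observe that
\[
\hat\theta-\theta=G^{-1/2}\sum_{t\le m}z_tv_t,\qquad\theta^\top(\hat\theta-\theta)=\sum_{t\le m}(\pi^\top z_t)v_t.
\]
The random matrix $G$ cancels in the second expression, which is therefore a scalar martingale. Apply Lemma~\ref{lem:sn} at level $\delta/4$ with $(\phi_t,\xi_t,V)$ equal to
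\[
(z_t,v_t,m\Sigma),\qquad(\pi^\top z_t,v_t,\nu^2),\qquad(h_t,v_t,1),\qquad(h_t,\eta_t,1).
\]
On $\cE$ we have $m\Sigma+G\preceq2G$, $\det(m\Sigma+G)\le(1+\kappa)^K\det(m\Sigma)$ and $\nu^2\le\|\theta\|^2\le\kappa\nu^2$. Thus there is $c_1=c_1(\kappa,\bar H)$ such that, on $\cE$ and outside an event of probability $\delta$,
\[
\|\hat\theta-\theta\|\le c_1(\sqrt K+\sqrt\ell),\qquad|\theta^\top(\hat\theta-\theta)|\le c_1\nu\sqrt\ell,\qquad\Big|\sum_th_tv_t\Big|\le c_1\sqrt\ell,
\]
and $|\sum_th_t\eta_t|\le\sigma\mathfrak b_T(\delta/4)\le c_1\sigma\sqrt\ell$. Choose $C$ so that the hypothesis implies
\begin{equation}\label{eq:three}
\nu\ge32c_1\sqrt\ell,\qquad\nu^2\ge16c_1^2\sqrt{K\ell},\qquad\nu\ge16c_1\varrho\sqrt K.
\end{equation}

\textbf{Step 2: Signal of the pilot.} Step 1 and \eqref{eq:three} give $\theta^\top\hat\theta\ge\|\theta\|^2/2$ and $\|\hat\theta\|\le2\|\theta\|+c_1\sqrt K$. Hence
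\[
\theta^\top a\ge s\triangleq\min\Big\{\frac{\|\theta\|}8,\ \frac{\|\theta\|^2}{4c_1\sqrt K}\Big\}.
\]

\textbf{Step 3: Assembling the bounds.} By \eqref{eq:three} and $\varrho\le1/32$, both $\varrho\|\theta\|$ and $c_1\sqrt\ell$ are at most $s/4$. Therefore
\[
\sum_th_tx_t=\theta^\top a-\theta^\top\Big(a-\sum_th_t\tz_t\Big)+\sum_th_tv_t\ge\frac s2\ge\min\Big\{\frac\nu{16},\ \frac{\nu^2}{8c_1\sqrt K}\Big\}.
\]
The estimation error equals $\sum_th_t\eta_t/\sum_th_tx_t$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
On $\D$, Lemma~\ref{lem:contr} and $k_j\ge k_0/(4j^2)$ give
\[
\sum_th_t^2\le\sum_{j=1}^L\frac{k_0}{k_j}q^{2(j-1)}\le4\sum_{j\ge1}j^2q^{j-1}\le8\kappa^6.
\]
By \eqref{eq:tele}, $\|a-\sum_th_t\tz_t\|=\|R_L^\top a\|\le q^L\le e^{1-J/(4\kappa^2)}$. This is at most $1/32$ for $J\ge C$. Finally, $m\ge T/3$ gives $\nu^2\ge\mu^2/3$. Apply Lemma~\ref{lem:master} with $\cE=\D$. The middle term of its conclusion is the half-length of $\mathcal C_T(\delta/4)$.
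\end{proof}

\section{Analysis of \oj}\label{app:clt}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\omega_t=\sqrt Jw_t$, $\vartheta=\sqrt J\theta$, $f_t=\pi^\top z_t$ and $W_i=\sum_{t\in B_i}\omega_t\omega_t^\top$. The vector $\vartheta$ is $\F_b$-measurable, and $\omega_t=0$ for $t\le b$. By \eqref{eq:tele},
\begin{equation}\label{eq:sig}
\sum_t\omega_tf_t=(I-R_L)\vartheta.
\end{equation}
On $\D$, both $\|\vartheta\|^2$ and $\sum_tf_t^2$ lie in $[\mu^2,\kappa\mu^2]$.

\textbf{Step 1: The weights.} The event $\D$ forces $K\le b$, so $L=o(J)$ and $k_1=J(1-o(1))$. Also $q\le2\eps$. By Lemma~\ref{lem:contr}, on $\D$ the blocks of $I_1$ satisfy $\|JW_i-I\|=o(1)$ uniformly. For $j\ge2$, the blocks of $I_j$ satisfy $J\|W_i\|\le j^4\eps^{-2}(2\eps)^{2j-2}\le81$ once $\eps\le1/4$. Thus, for large $T$, on $\D$,
\begin{equation}\label{eq:W}
\max_i\|W_i\|\le\frac{81}J,\qquad\sum_i\|W_i-I/J\|=o(1),\qquad\|R_L\|\le\frac1K.
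\end{equation}
Set $\omega_t$ to zero from the first round in which the running sum of $\omega_s\omega_s^\top$ within a block would have norm above $81/J$. Set $\vartheta$ to zero if $\|\vartheta\|^2>\kappa\mu^2$. These changes are predictable and have no effect on $\D$. So we may assume that the first bound in \eqref{eq:W} holds surely. Then $\|\omega_t\|^2\le81/J$ and $\sum_t\|\omega_t\|^2\le81K$.

\textbf{Step 2: Quadratic variations.} Let $\xi_t$ be a fixed linear combination of $v_t$ and $\eta_t$, with conditional variance $\varsigma^2$. Put $N_t=N_t^\xi=\sum_{s\le t}\omega_s\xi_s$, and write $\underline t=(i-1)b$ for $t\in B_i$. Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\max_t\|N_t\|^2=O(K),\qquad\E\max_t(\vartheta^\top N_t)^2=O(\mu^2).
\end{equation}

Within blocks, we use the Rademacher--Menshov decomposition. Let $\Lambda=1+\lfloor\log_2b\rfloor$. An initial segment of a block is a disjoint union of at most $\Lambda$ dyadic subintervals $D$ of that block, and each round belongs to at most $\Lambda$ such subintervals. With $N_D=\sum_{s\in D}\omega_s\xi_s$, the Cauchy--Schwarz inequality gives, on every sample path,
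\[
\sum_{t\in B_i}\big(\omega_t^\top(N_{t-1}-N_{\underline t})\big)^2\le\Lambda\sum_{D\subset B_i}N_D^\top W_iN_D\le\frac{81\Lambda}J\sum_{D\subset B_i}\|N_D\|^2.
\]
Since $\E\|N_D\|^2=\varsigma^2\,\E\sum_{s\in D}\|\omega_s\|^2$, we obtain
\begin{equation}\label{eq:within}
\E\sum_t\big(\omega_t^\top(N_{t-1}-N_{\underline t})\big)^2=O(K\Lambda^2/J)=o(K).
\end{equation}

Between blocks, $\sum_t(\omega_t^\top N_{\underline t})^2=\sum_iN_{(i-1)b}^\top W_iN_{(i-1)b}\le81\max_t\|N_t\|^2$. Hence $\E\sum_t(\omega_t^\top N_{t-1})^2=O(K)$.

The martingale $\|N_t\|^2-\varsigma^2\sum_{s\le t}\|\omega_s\|^2$ has increments $2\omega_t^\top N_{t-1}\xi_t+\|\omega_t\|^2(\xi_t^2-\varsigma^2)$. Its variance is therefore $O(K)$, and its largest absolute value is $O_P(\sqrt K)$. Taking traces in \eqref{eq:W} now gives $\|N_{ib}\|^2=\varsigma^2Ki/J+o_P(K)$, uniformly in $i$.

In the sums below, replace $N_{t-1}$ by $N_{\underline t}$ using \eqref{eq:within} and Cauchy--Schwarz. Then replace $W_i$ by $I/J$ using \eqref{eq:W} and \eqref{eq:doob}. This yields
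\begin{equation}\label{eq:qv}
\begin{aligned}
\sum_t(\omega_t^\top N_{t-1})^2&=\frac1J\sum_i\|N_{(i-1)b}\|^2+o_P(K)=\frac{\varsigma^2K}2+o_P(K),\\
\sum_t(\omega_t^\top\vartheta)(\omega_t^\top N_{t-1})&=\frac1J\sum_i\vartheta^\top N_{(i-1)b}+o_P(\mu\sqrt K)=o_P(\mu^2+K),\\
\sum_t(\omega_t^\top\vartheta)^2&=\mu^2(1+o_P(1)).
\end{aligned}
\end{equation}
By polarisation, $\sum_t(\omega_t^\top N^v_{t-1})(\omega_t^\top N^\eta_{t-1})=\sigma_{v\eta}K/2+o_P(K)$.

\textbf{Step 3: Expanding $U$.} On $\D$, identity \eqref{eq:sig} gives
\begin{align*}
U(f,f)&=\|(I-R_L)\vartheta\|^2-\sum_t\|\omega_t\|^2f_t^2=\mu^2(1+o_P(1)),\\
U(f,\xi)&=\vartheta^\top N_T-(R_L\vartheta)^\top N_T-\sum_t\|\omega_t\|^2f_t\xi_t=\vartheta^\top N_T+o_P(\mu).
\end{align*}
In the second line, the middle term is $O_P(\mu/\sqrt K)$ by \eqref{eq:W} and \eqref{eq:doob}. The last term is $O_P(\mu/J)$ by Lemma~\ref{lem:sn} with $V=\mu^2/J^2$. (If $\mu=0$, all these terms vanish.) Moreover,
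\[
U(\xi,\xi)=2\sum_t\omega_t^\top N_{t-1}\xi_t=O_P(\sqrt K).
\]

\textbf{Step 4: Part (i).} By Step 3,
\[
U(x,x)=\mu^2(1+o_P(1))+O_P(\mu+\sqrt K)=\mu^2(1+o_P(1)).
\]
Also $U(x,\eta)=\sum_tX_t+o_P(\mu)$, where
\[
X_t=\omega_t^\top(\vartheta+N^v_{t-1})\,\eta_t+\omega_t^\top N^\eta_{t-1}\,v_t
\]
are martingale differences. By \eqref{eq:qv}, their conditional variances sum to
\[
\sigma_\eta^2\Big(\mu^2+\frac{\sigma_v^2K}2\Big)+\sigma_v^2\,\frac{\sigma_\eta^2K}2+\sigma_{v\eta}^2K+o_P(\mu^2+K).
\]
Since $\|\omega_t\|^2\le81/J$, the largest squared coefficient of $\eta_t$ or $v_t$ in $X_t$ is $O_P((\mu^2+K)/J)$. The errors have bounded conditional fourth moments, so those of $X_t$ sum to $O_P((\mu^2+K)^2/J)$. Lemma~\ref{lem:mclt} and the identity $\hat\beta_{\oj}-\beta=U(x,\eta)/U(x,x)$ prove (i).

\textbf{Step 5: Part (ii).} We have $y-\beta_0x=\Delta f+\xi$ with $\xi=\eta+\Delta v$. The argument of Step 4, applied to $2\omega_t^\top N_{t-1}\xi_t$, gives $U(\xi,\xi)/(\varsigma^2\sqrt{2K})\Rightarrow\N(0,1)$. If $\Delta=0$, there are no other terms. If $\mu^2/\sqrt K\to\lambda$, the other terms sum to $\lambda\Delta^2\sqrt K+o_P(\sqrt K)$ by Step 3. In both cases $\Delta^2\mu^2/T\to0$, so $T^{-1}\sum_t(y_t-\beta_0x_t)^2\to\varsigma^2$ in probability.
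\end{proof}

\section{Construction of the hard instances}\label{app:noise}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Put $d=(1,\beta)^\top$ and $k=(1-\eps)(K-1)$. Note that $\|d\|^2\le2$ and
\[
T\tau\le\alpha(T/K)e^{-T/K}\le1/72.
\]

\textbf{Step 1: The law $P_{\beta,\pi}$.} The process maintains a vector $p$ and a matrix $S$, initially $0$ and $\tau I$. Until it \textit{stops}, round $t$ proceeds as follows.
\begin{enumerate}[label=(\alph*)]
\item Let $u=p/\|p\|$, or a fixed unit vector if $p=0$, and let $\Pi=I-uu^\top$. Draw $\xi_t\sim\N(0,1)$ and put $\rho_t=\xi_t\|p\|/k$. If $\sum_{s\le t}\rho_s^2>\tau/16$, draw $z_t\sim\N(\xi_tu,\Pi)$ and stop.
\item Draw the hidden vector
\[
g_t\sim\N\big(\rho_t\Pi S^{-1}(\pi-p),\ \Pi-\rho_t^2\Pi S^{-1}\Pi\big),
\]
which is orthogonal to $u$. Update $p\leftarrow p+\rho_tg_t$ and $S\leftarrow S-\rho_t^2\Pi$.
\item If $\|g_t\|^2<k$, put $z_t=\xi_tu+g_t$ and stop. Otherwise put $z_t=\xi_tu+\zeta_t$, where $\zeta_t$ is uniform on the nonempty sphere
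\[
\{\zeta\perp u:\ \|\zeta\|=\|g_t\|,\ \zeta^\top g_t=-k\}.
\]
If $\|\sum_{s\le t}z_sz_s^\top\|>9T$, stop.
\item Draw
\[
(x_t,y_t)^\top\sim\N\big(d\,z_t^\top\pi,\ I_2-(z_t^\top Sz_t)dd^\top\big).
\]
Update $p\leftarrow p+Sz_t(x_t+\beta y_t)$, and then $S\leftarrow S-\|d\|^2Sz_tz_t^\top S$.
\end{enumerate}
After stopping, every instrument not yet drawn is a fresh $\N(0,I)$ vector, and every pair not yet drawn has law $\N(d\,z_t^\top\pi,I_2)$. Only $(z_t,x_t,y_t)_{t\le T}$ is observed.

\textbf{Step 2: The process is a valid IV model.} We claim that, after each update, $0\prec S\preceq\tau I$ and
\begin{equation}\label{eq:inv}
S^{-1}\preceq\frac1\tau I+\frac8{\tau^2}\Big(\sum_s\rho_s^2\Big)I+4\sum_sz_sz_s^\top\preceq\frac2\tau I,
\end{equation}
where the sums run over the updates performed so far. The second inequality follows from the stopping rules and $T\tau\le1/72$. We prove the rest by induction.

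In (b), $\rho_t^2\|S^{-1}\|\le1/8$. So the covariance of $g_t$ is positive semidefinite, the new $S$ is positive definite, and
\[
(S-\rho_t^2\Pi)^{-1}\preceq(S-\rho_t^2I)^{-1}\preceq S^{-1}+2\rho_t^2S^{-2}\preceq S^{-1}+8\rho_t^2\tau^{-2}I.
\]
In (d), $z_t^\top Sz_t\le9T\tau\le1/8$. So the covariance of $(x_t,y_t)$ and the new $S$ are positive definite. By the Sherman--Morrison formula, $S^{-1}$ increases by
\[
\frac{\|d\|^2}{1-\|d\|^2z_t^\top Sz_t}\,z_tz_t^\top\preceq4z_tz_t^\top.
\]
Both updates decrease $S$, so the claim follows.

Fix $\pi$, and let $\F_{t-1}$ be generated by all draws that precede $(x_t,y_t)$. These determine $z_t$. Given $\F_{t-1}$, the errors $v_t=x_t-\pi^\top z_t$ and $\eta_t=y_t-\beta x_t$ are centred Gaussian. The variance of $v_t$ lies in $[7/8,1]$. The variance of $\eta_t$ is $1+\beta^2$, because $(-\beta,1)$ is orthogonal to $d$. Thus Assumption~\ref{ass} holds with $\sigma^2=2$.

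\textbf{Step 3: The posterior.} From now on, $\pi\sim\N(0,\tau I)$. We claim that, until stopping, the law of $\pi$ given all draws so far is $\N(p,S)$.

We use the Gaussian conditioning formula. If $\pi\sim\N(p,S)$ and
\[
o\mid\pi\sim\N\big(F^\top S^{-1}(\pi-p),\ V-F^\top S^{-1}F\big),
\]
then $o\sim\N(0,V)$ and $\operatorname{Cov}(\pi,o)=F$. Hence $\pi\mid o\sim\N(p+FV^+o,\ S-FV^+F^\top)$, where $V^+$ is the pseudoinverse.

The draws $\xi_t,\zeta_t$ and the stopping decisions do not involve $\pi$ given the earlier draws, so they leave the posterior unchanged. Part (b) is the formula with $F=\rho_t\Pi$ and $V=\Pi$. Let $p^-$ be the value of $p$ before (b). On entering (d),
\[
z_t^\top p=(\xi_tu+\zeta_t)^\top(\|p^-\|u+\rho_tg_t)=\xi_t\|p^-\|-\rho_tk=0.
\]
So the mean in (d) equals $d\,z_t^\top(\pi-p)$, and (d) is the formula with $F=Sz_td^\top$ and $V=I_2$. This proves the claim. It also shows that, given all earlier draws, $g_t\sim\N(0,\Pi)$ in (b) and $(x_t,y_t)\sim\N(0,I_2)$ in (d).

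\textbf{Step 4: The observed law.} In (c), the random map from $g_t$ to $\Pi z_t$ preserves the norm and is equivariant under orthogonal maps that fix $u$. Given $\xi_t$ and the earlier rounds, $\Pi z_t$ is therefore spherically symmetric in $u^\perp$, with the norm distribution of $\N(0,\Pi)$. So it has law $\N(0,\Pi)$. The same holds if the process stops in (a).

Consequently, $z_t\sim\N(0,I)$ given the earlier rounds, both before and after stopping. The instruments are thus exactly i.i.d. If we replace the pairs drawn after stopping by fresh $\N(0,I_2)$ pairs, the observations have law $Q$ by Step 3. Hence $\mathrm{TV}(\bar P_\beta,Q)$ is at most the probability of stopping.

\textbf{Step 5: The probability of stopping.} By Lemma~\ref{lem:gauss}, the two rules in (c) are triggered with probabilities at most $Te^{-\eps^2(K-1)/4}$ and $e^{-T/2}$.

For the rule in (a), let $M_t$ be the expectation of $\|p\|^2$ after round $t$, counting it as zero if the process has stopped. Update (b) multiplies $\|p\|^2$ by $1+\xi_t^2\|g_t\|^2/k^2$, and $(K-1)/k^2=1/K_\eps$. Update (d) adds $\|d\|^2\|Sz_t\|^2\le2\tau^2\|z_t\|^2$ in conditional expectation. Therefore $M_0=0$ and
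\[
M_t\le(1+1/K_\eps)M_{t-1}+2\tau^2K,\qquad\text{so that}\qquad M_t\le2\tau^2KK_\eps(1+1/K_\eps)^t.
\]
Put $\rho_t=0$ in rounds that begin after stopping. Since $K_\eps\le k$,
\[
\E\sum_{t\le T}\rho_t^2=\frac1{k^2}\sum_{t<T}M_t\le2\tau^2Ke^{T/K_\eps}=2\alpha\tau.
\]
By Markov's inequality, the rule in (a) is triggered with probability at most $32\alpha$.
\end{proof}

\section{The sharp threshold}\label{app:sharp}
We first record a quantitative form of the lower bound without feedback. The necessity of $\sqrt K$ that it implies is due to \cite{ms22}.

\begin{lemma}[Lower bound without feedback]\label{lem:kl}
Let $K\le T$. Let $Z$ be a standard Gaussian matrix, and let $\pi\sim\N(0,\tau I)$ be independent of $Z$. Given these, draw the pairs $(x_t,y_t)$ independently from $\N((1,\beta)^\top z_t^\top\pi,I_2)$. Put $M=\tau TK$. The Kullback--Leibler divergence between the laws of the observations for $\beta=\Delta$ and $\beta=-\Delta$ is at most $2\Delta^2\min\{M,3M^2/K\}$.
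\end{lemma}
\begin{proof}
Condition on $Z$, and let $s_1,\dots,s_T$ be the eigenvalues of $\tau ZZ^\top$. In the corresponding eigenbasis, the pairs are independent centred Gaussians with covariances $I_2+s_id_\pm d_\pm^\top$, where $d_\pm=(1,\pm\Delta)^\top$. The two covariances have equal determinants, and the divergence between the two Gaussians is
\[
\frac{2\Delta^2s_i^2}{1+(1+\Delta^2)s_i}\le2\Delta^2\min\{s_i,s_i^2\}.
\]
Finally, $\E\sum_is_i=M$ and $\E\sum_is_i^2=\tau^2TK(T+K+1)\le3M^2/K$.
\end{proof}
By Le Cam's two-point method, the estimation error is thus at least of order $\min\{1,M^{-1/2}+\sqrt K/M\}$ with constant probability.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: The estimator.} Fix $\eps\in(0,1/2)$. Put $b=16K$ and $J=\lfloor\eps T/b\rfloor$, so that $J\to\infty$. Run Algorithm~\ref{alg} on the first $Jb$ rounds, with $\kappa=9$ and the default schedule. Then continue with one projection per round: put $\psi_{Jb}=G^{1/2}R_L^\top a$ and, for $t>Jb$,
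\[
h_t=\frac{z_t^\top\psi_{t-1}}{\|z_t\|^2},\qquad\psi_t=\psi_{t-1}-h_tz_t.
\]
Return $\sum_{t\le T}h_ty_t/\sum_{t\le T}h_tx_t$. The weights are predictable, and
\[
a-\sum_{t\le T}h_t\tz_t=G^{-1/2}\psi_T=G^{-1/2}\Phi\,G^{1/2}R_L^\top a,
\]
where $\Phi$ is the product of the last $T-Jb\ge(1-\eps)T$ projections.

\textbf{Step 2: Sufficiency.} Let $\cE_T$ require that $\D(b,9)$ hold on the first $J$ blocks with $\Sigma=I/4$, that $\min_t\|z_t\|^2\ge K/2$, and that
\[
9\|\Phi\|^2\le\varrho^2\triangleq36\exp\Big(\frac3\eps-\frac{(1-\eps)T}{K+\lceil\eps K\rceil}\Big).
\]
This is a regularity condition, by Lemma~\ref{lem:gauss} with $s=\sqrt K$ and Lemma~\ref{lem:proj} with $p=\lceil\eps K\rceil$.

On $\cE_T$, $G$ has condition number at most $9$, so $\|a-\sum_th_t\tz_t\|\le\varrho$. Since $\|\psi_t\|^2=\|\psi_{t-1}\|^2-h_t^2\|z_t\|^2$ and $\|G\|\le9m/4\le18JK$,
\[
\sum_{t>Jb}h_t^2\le\frac2K\|\psi_{Jb}\|^2\le36J\,(80/81)^{2\lfloor J/4\rfloor}.
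\]
This is bounded by an absolute constant. So is $\sum_{t\le Jb}h_t^2$, by the proof of Theorem~\ref{thm:rate}.

For large $T$ we have $\varrho\le1/32$ and $\nu^2=m\|\pi\|^2/4\ge\eps r_T/16$. Applying Lemma~\ref{lem:master} for each fixed $\delta$ gives consistency whenever
\[
\frac{r_T}{\sqrt K+K\varrho^2}\to\infty,\qquad\text{where}\quad K\varrho^2=T^{1-\frac{1-\eps}{(1+\eps)c}+o(1)}\quad\text{and}\quad\sqrt K=T^{1/2+o(1)}.
\]
If $c<2$, choose $\eps$ so that the first exponent is below $1/2$. If $c\ge2$ and $\gamma>1-1/c\ge1/2$, choose $\eps$ so that it is below $\gamma$. This proves both positive statements.

\textbf{Step 3: From mixtures to fixed parameters.} Suppose that, along a subsequence, we have two mixtures $\bar P_1,\bar P_{-1}$ of valid models with $\beta=\pm1$, such that
\begin{itemize}
\item $\pi\sim\N(0,\tau I)$ with $\tau TK\ge2r_T$;
\item $Z$ is standard Gaussian under each mixture;
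\item $\mathrm{TV}(\bar P_1,\bar P_{-1})\le1-2c_2$ for a constant $c_2>0$.
\end{itemize}
We show that $r_T$ is not sufficient. Fix any regularity condition and any estimators, and draw $\beta=\pm1$ uniformly. By the testing bound, $|\hat\beta_T-\beta|\ge1$ with probability at least $c_2$.

The mixture probability $\delta_T$ of $Z\notin\cE_T$ tends to zero. By Markov's inequality, the parameters with $P_{\beta,\pi}(Z\notin\cE_T)>\sqrt{\delta_T}$ have prior mass at most $\sqrt{\delta_T}$. By Lemma~\ref{lem:gauss}, those with $T\|\pi\|^2<r_T$ have mass at most $e^{-K/16}$. So, for large $T$, some parameter outside both sets has error probability at least $c_2/2$. Off the subsequence, take any model with i.i.d.\ standard Gaussian instruments and $T\|\pi\|^2\ge r_T$. The estimators are inconsistent along the resulting sequence.

\textbf{Step 4: Necessity.} For (i), suppose that $r_T/\sqrt K$ is bounded along a subsequence. Lemma~\ref{lem:kl} with $\Delta=1$ and $M=2r_T$ gives a bounded divergence. The Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then shows that Step 3 applies.

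For (ii), let $\gamma<1-1/c$. Choose $\eps$ with $\gamma<1-1/(c(1-\eps)^2)$, and use Theorem~\ref{thm:noise} with $\alpha=1/128$. Then
\[
\tau TK=T^{1-1/(c(1-\eps)^2)+o(1)}\ge2T^\gamma
\]
for large $T$. The triangle inequality through $Q$ gives $\mathrm{TV}(\bar P_1,\bar P_{-1})\le1/2+o(1)$, so Step 3 applies again.
\end{proof}

\end{document}
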